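# A Short Proof of Finite-Time Leader Estimation on an Acyclic Twin Layer against Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gong, Liang, Cui, Liang and Huang defend a heterogeneous multi-agent system against Byzantine attacks with a virtual twin layer (TL), on which the followers estimate the leader's state. Their main theorem says that the estimation error vanishes under $f$-local attacks if the network is strongly $(2f+1)$-robust and the gains satisfy $c_1>0$ and $c_2>u_{\max}$, where $u_{\max}$ bounds the leader's input. We give a short elementary proof, for all Filippov solutions on the acyclic TL topology that their algorithm constructs. The proof examines only the first agent with the largest error, and it yields a sharp finite settling time. An example shows that this topology cannot be replaced by an arbitrary strongly robust graph. Two more examples refute their settling-time bound and the exponential rate claimed for their physical-layer controller. A modified controller achieves exponential output consensus when the node attacks are bounded and each actuator gain stays in a compact interval not containing zero.

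**Index Terms**—Byzantine attacks, Filippov solutions, finite-time estimation, heterogeneous multi-agent systems, resilient control

## I. Introduction

In leader-following control of multi-agent systems (MASs), most followers learn about the leader only through their neighbors. A Byzantine neighbor [2] may give each of them a different false report. The usual defense is to discard extreme reports, as in the Mean-Subsequence-Reduced (MSR) algorithms [3]. Network robustness was developed in [4] to describe the graphs on which this defense succeeds.

Several works extend these ideas to estimation and tracking. In [5], resilient discrete-time observers run on acyclic subgraphs of strongly robust networks. In [6], leaderless finite-time consensus is studied for a protocol that takes the sign of a filtered sum, using nonsmooth analysis of the largest and smallest states. Moving leaders are treated in [7] and [8]. Sign protocols require care, since their Filippov solutions can slide together [9] and need not be unique [10].

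Gong et al. [1] run a filtered sum of signs on a virtual twin layer (TL) and pass the resulting estimates to local controllers on the cyber-physical layer (CPL). Their central result, [1, Theorem 2], is the convergence of the TL. Their argument, the only one we know for this theorem, sums the errors of many agents and uses Clarke gradients, a nonsmooth chain rule and a case analysis of set-valued Lie derivatives. Our contributions are as follows.

1. We prove that theorem without these tools, under the same gain conditions, on the acyclic topology built by [1, Algorithm 1]. The proof also gives a sharp settling time (Theorem 1).
2. We show by exact examples that the theorem fails if the TL uses all edges of an arbitrary strongly robust graph, and that [1, Theorems 3 and 4] are false as stated (Section V).
3. We obtain the exponential output consensus sought in [1] with a modified CPL controller. This requires bounded node attacks and bounded actuator gains that have a fixed sign and stay away from zero (Theorem 2).

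The acyclic ordering goes back to [5], and the use of an extreme agent is standard [4], [6]. Our simplification is to use the ordering to break ties among extreme agents. The chosen agent then lies *strictly* beyond all its in-neighbors, so the discontinuities of the protocol need no separate analysis.

**Notations:** $|S|$ is the size of a finite set $S$, $a^+=\max\{a,0\}$, and $\operatorname{sign}(0)=0$. Positions are scalar. For vector positions, the protocols and proofs apply to each coordinate.

## II. Preliminaries

### A. Robust Graph Theory

The leader has index $0$. The followers $\mathcal F=\{1,\dots,N\}$ form a digraph $\mathcal G$, in which $\mathcal N_i\subseteq\mathcal F\setminus\{i\}$ is the set of in-neighbors of $i$. The followers that observe the leader directly are called *pinned* and form the set $\mathcal V_p$.

**Definition 1** ([5]). $\mathcal G$ is *strongly $r$-robust with respect to* $\mathcal V_p$ if every nonempty $S\subseteq\mathcal F\setminus\mathcal V_p$ contains a node $i$ with $|\mathcal N_i\setminus S|\ge r$.

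### B. Nonsmooth Analysis

A *Filippov solution* of $\dot z=F(t,z)$ is a locally absolutely continuous function such that, for almost every $t$,

$$
\dot z(t)\in\bigcap_{\rho>0}\ \bigcap_{K\text{ null}}\overline{\operatorname{co}}\;F\big(t,B(z(t),\rho)\setminus K\big),
$$

where $B(z,\rho)$ is the ball of radius $\rho$ about $z$. If $F$ is measurable and $\|F(t,z)\|\le C(1+\|z\|)$, such solutions exist on $[0,\infty)$ from every initial state [11, §7].

We use two elementary facts.

**(F1)** Let the inclusion hold at time $t$, let $\ell$ be linear, and let $\beta$ be continuous. If $\ell(F(t,y))\le\beta(y)$ for almost every $y$ near $z(t)$, then $\ell(\dot z(t))\le\beta(z(t))$.

Indeed, closed half-spaces contain the closed convex hulls of their subsets, and we may let $\rho\to0$.

**(F2)** Let $V\ge0$ be locally absolutely continuous on $[t_0,\infty)$, with $\dot V\le-\delta<0$ almost everywhere on $\{V>0\}$. Then $V(t)=0$ for all $t\ge t_0+V(t_0)/\delta$.

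Indeed, suppose $V(t)>0$. Let $\tau$ be the last zero of $V$ before $t$, or $t_0$ if there is none. Then $0<V(t)\le V(\tau)-\delta(t-\tau)$, which forces $\tau=t_0$ and $t<t_0+V(t_0)/\delta$.

## III. Problem Formulation

### A. System Model and Related Assumptions

As in [1], the leader and the followers obey

$$
\begin{aligned}
\dot s_0&=v_0, & \dot v_0&=u_0, & y_0&=s_0,\\
\dot s_i&=v_i, & \dot v_i&=\alpha_{s_i}s_i+\alpha_{v_i}v_i+\bar u_i, & y_i&=s_i,
\end{aligned}
\tag{1}
$$

where $\bar u_i$ is the input that actually reaches follower $i$.

**Assumption 1.** The input $u_0$ is measurable and $|u_0(t)|\le u_{\max}$, where $u_{\max}>0$.

The detectability and rank assumptions of [1] will not be needed.

### B. Byzantine Attack Model

*1) Edge attacks:* Each follower has a twin with state $z_i=(z_{i,1},z_{i,2})$, which estimates $z_0=(s_0,v_0)$. Let $z^i_{j,k}$ be the value of $z_{j,k}$ reported to twin $i$. Reports from a set $\mathcal B\subseteq\mathcal F$ of Byzantine agents are arbitrary measurable functions of time and the TL state, and may depend on the recipient. All other reports, including the leader's, are true. As in [1], every twin executes its own update correctly, even if its outgoing reports are falsified.

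**Assumption 2** ($f$-local attack). $|\mathcal B\cap\mathcal N_i|\le f$ for every $i\in\mathcal F$.

*2) Node attacks:* On the CPL, the command $u_i$ is turned into $\bar u_i=m_i(t)u_i+\psi_i(t)$.

**Assumption 3.** The signal $\psi_i$ is measurable and bounded. The gain $m_i$ is measurable and takes values in a compact interval not containing $0$. The bounds and the sign of $m_i$ are unknown.

Only Theorem 2 needs Assumption 3. In [1], $m_i$ is described only as nonzero and bounded. Our condition is stronger, and the gain simulated there satisfies it.

### C. Objectives

On the TL, we require $z_i-z_0\to0$. On the CPL, we require $y_i-y_0\to0$ exponentially. Both requirements apply to every follower, including those in $\mathcal B$.

## IV. Main Results

### A. Estimation on the TL against Byzantine Edge Attacks

*1) TL topology:* Algorithm 1 of [1] admits the followers one at a time. A follower can be admitted if it is pinned or has at least $2f+1$ admitted in-neighbors. On the TL, it listens to its previously admitted in-neighbors and, if pinned, to the leader.

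If $\mathcal G$ is strongly $(2f+1)$-robust with respect to $\mathcal V_p$, every follower is eventually admitted: the set of remaining followers either contains a pinned node or falls under Definition 1.

Number the followers in order of admission. The in-neighbor sets $\mathcal N_i^T$ of the resulting graph $\mathcal G_T$ satisfy

$$
\mathcal N_i^T\subseteq\{1,\dots,i-1\},\qquad i\in\mathcal V_p\ \text{ or }\ |\mathcal N_i^T|\ge2f+1 .
\tag{2}
$$

The algorithm may also add attack-free edges from admitted nodes to a waiting node. This preserves (2), and each twin still receives at most $f$ false reports. Our proof uses no other property of the network.

*2) MSR protocol:* For $k=1,2$, twin $i$ compares the reports $z^i_{j,k}$, $j\in\mathcal N_i^T$, with $z_{i,k}$. It discards the $f$ largest reports strictly above $z_{i,k}$ and the $f$ smallest strictly below. If a side has fewer than $f$ reports, it discards all of them. With $\Omega_{i,k}$ denoting the retained neighbors, the TL of [1] is

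$$
\begin{gathered}
\dot z_{i,1}=z_{i,2}-c_1g_{i,1},\qquad \dot z_{i,2}=-c_2g_{i,2},\\
g_{i,k}=\sum_{j\in\Omega_{i,k}}a_{ij}\operatorname{sign}(z_{i,k}-z^i_{j,k})+b_{i0}\operatorname{sign}(z_{i,k}-z_{0,k}).
\end{gathered}
\tag{3}
$$

Here $a_{ij}\ge1$ on edges, $b_{i0}\ge1$ for pinned $i$, and $b_{i0}=0$ otherwise. This includes the unweighted TL of [1]. Arbitrary positive weights reduce to this case by absorbing the smallest weight into $c_1$ and $c_2$.

Define the estimation errors and their maxima by

$$
\eta_{i,k}=z_{i,k}-z_{0,k},\qquad V_k=\max_{i\in\mathcal F}|\eta_{i,k}| .
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mathcal G$ be strongly $(2f+1)$-robust with respect to $\mathcal V_p$, and let (3) run on $\mathcal G_T$ with $c_1>0$ and $c_2>u_{\max}$. Then every Filippov solution satisfies $z_{i,k}(t)=z_{0,k}(t)$ for all $i\in\mathcal F$, $k=1,2$ and $t\ge T_k$, where

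$$
T_2=\frac{V_2(0)}{c_2-u_{\max}},\qquad T_1=T_2+\frac{V_1(T_2)}{c_1}.
\tag{4}
$$

**Proof.** Fix $k$. The function $V_k$ is locally absolutely continuous. Hence, at almost every $t>0$, it is differentiable and both the leader's equation and the Filippov inclusion hold. Take such a $t$ with $V_k(t)>0$, and let $i$ be the *smallest* index with $|\eta_{i,k}(t)|=V_k(t)$. By symmetry, assume $\eta_{i,k}(t)>0$. The nonnegative function $V_k-\eta_{i,k}$ vanishes at $t$, so $\dot V_k(t)=\dot\eta_{i,k}(t)$.

Every in-neighbor of $i$ has a smaller index, so

$$
z_{j,k}<z_{i,k}\qquad\text{for all }j\in\mathcal N_i^T\cup\{0\}.
\tag{5}
$$

At any state satisfying (5), we have $g_{i,k}\ge1$, whatever the attackers send:

- *No term of $g_{i,k}$ is negative.* Only false reports can exceed $z_{i,k}$. There are at most $f$ such reports, so all are discarded.
- *Some term is at least $1$.* If $i$ is pinned, take the leader's term. Otherwise at least $f+1$ true reports lie strictly below $z_{i,k}$, and at most $f$ of them are discarded.

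The inequalities (5) are strict, so they hold at all states near $z(t)$. Applying (F1) to the coordinate $z_{i,k}$ and subtracting $\dot z_{0,k}$ gives, almost everywhere,

$$
\dot V_2\le u_{\max}-c_2\ \text{ on }\{V_2>0\},\qquad
\dot V_1\le V_2-c_1\ \text{ on }\{V_1>0\}.
\tag{6}
$$

By (F2), $V_2=0$ from time $T_2$ on. A second use of (F2), starting at $T_2$, gives $V_1=0$ from time $T_1$ on. $\blacksquare$

**Remark 1.** By (6), $V_1(T_2)\le V_1(0)+T_2V_2(0)$. Thus the settling time has a bound that depends only on the largest initial errors, the gains and $u_{\max}$. It does not depend on the attack or on the size or depth of the network. $\square$

**Remark 2.** The statement of [1, Theorem 2] mentions only $\mathcal G$, although it follows the construction of $\mathcal G_T$. Also, the pseudocode there does not define the set of edges added at an admission. We have followed [1, Example 1], in which these edges lead from admitted nodes to the new node. If (3) is instead run on all of $\mathcal G$, the statement is false for Filippov solutions, the notion used in [1]. See Example 1 below.

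On all of $\mathcal G$, the conclusion of Theorem 1 does hold for any locally absolutely continuous solution that satisfies (3) itself almost everywhere. In the proof, put $S=\{j:\eta_{j,k}(t)=V_k(t)\}$ and use Definition 1 to choose $i\in S$ that is pinned or has at least $2f+1$ in-neighbors outside $S$. The same two observations give $g_{i,k}\ge1$ at $z(t)$, which now suffices for (6). Such solutions need not exist, however. $\square$

### B. Control on the CPL against Byzantine Node Attacks

The controller of [1] does not guarantee exponential convergence (Example 3), so we modify it. The ingredients are known: a Nussbaum gain [12] that grows fast enough for time-varying coefficients [13], and exponential scaling of the error [14]. They were combined, with a nondecreasing Nussbaum argument, in [15].

Fix a follower, drop its index, and write $(z_1,z_2)$ for the state of its twin. Choose $\lambda>0$ and put

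$$
\begin{aligned}
\varepsilon&=s-z_1, & \xi&=e^{\lambda t}(v-z_2+2\lambda\varepsilon),\\
\phi&=1+|s|+|v|+|z_1|+|z_2|, & r&=e^{\lambda t}\phi\,\xi .
\end{aligned}
$$

With $G(x)=e^{x^2}\sin x$, the controller is

$$
u=G(\iota)\frac{\phi\,r}{|r|+e^{-t}},\qquad
\dot\iota=\frac{r^2}{|r|+e^{-t}},\qquad \iota(0)=0 .
\tag{7}
$$

It is continuous and uses only the states of the follower and its twin.

**Theorem 2.** Under the hypotheses of Theorem 1 and Assumption 3, the solutions of (1), (3), (7) exist for all $t\ge0$, and $y_i(t)-y_0(t)=O(e^{-\lambda t})$ for every $i\in\mathcal F$.

**Proof.** The TL does not depend on the CPL, so we may fix its solution. The equations for $(s,v,\iota)$ are locally Lipschitz in these variables and have a maximal solution on some interval $[0,t^*)$. Differentiation gives $\dot\xi=e^{\lambda t}(mu+h)$, where

$$
h=\alpha_ss+\alpha_vv+\psi-\dot z_2+2\lambda(v-\dot z_1)+\lambda(v-z_2+2\lambda\varepsilon).
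$$

By (3), $\dot z_2$ and $\dot z_1-z_2$ are bounded. Hence $|h|\le C\phi$ for some constant $C$. Since $|r|\le\dot\iota+e^{-t}$,

$$
\xi\dot\xi\le mG(\iota)\dot\iota+C|r|\le\big(mG(\iota)+C\big)\dot\iota+Ce^{-t}.
$$

Let $I$ be the interval in Assumption 3. Because $\dot\iota\ge0$, integration yields

$$
\tfrac12\xi(t)^2\le\tfrac12\xi(0)^2+C+\Gamma(\iota(t)),\qquad
\Gamma(a)=\int_0^a\Big(C+\max_{\mu\in I}\mu G(x)\Big)dx .
\tag{8}
$$

We show that $\Gamma$ is unbounded below. Let $J_n=\int_{n\pi}^{(n+1)\pi}|G|$. The identity $|G(x+\pi)|=e^{2\pi x+\pi^2}|G(x)|$ gives $J_n\ge e^nJ_{n-1}$, and so $J_0+\dots+J_{n-1}\le ne^{-n}J_n$. Choose $m_\pm$ with $0<m_-\le|\mu|\le m_+$ on $I$. For all $n$ of one parity, $\mu G\le0$ on $[n\pi,(n+1)\pi]$ for every $\mu\in I$. Along these $n$,

$$
\Gamma((n+1)\pi)\le C(n+1)\pi+\big(m_+ne^{-n}-m_-\big)J_n\longrightarrow-\infty .
$$

The right side of (8) is nonnegative, so there is a positive level that $\iota$ never reaches. Thus $\iota$ is bounded, and by (8) so is $\xi$. Finally,

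$$
\dot\varepsilon=-2\lambda\varepsilon+e^{-\lambda t}\xi+(z_2-\dot z_1).
\tag{9}
$$

It follows that $\varepsilon$ and $v-z_2=e^{-\lambda t}\xi-2\lambda\varepsilon$ are bounded, so $t^*=\infty$. For $t>T_1$, Theorem 1 shows that the last term of (9) is zero and that $\varepsilon=y_i-y_0$. Variation of constants then gives $\varepsilon=O(e^{-\lambda t})$. $\blacksquare$

## V. Examples

The following examples are exact and use unit weights.

**Example 1** (Robustness alone is not enough). Fix any $f\ge0$, $c_1>0$ and $c_2>u_{\max}$. Let $\mathcal G$ be complete on $N>(2f+1)c_2/u_{\max}$ followers, exactly $2f+1$ of which are pinned. This graph is strongly $(2f+1)$-robust with respect to $\mathcal V_p$. Take $\mathcal B=\varnothing$ and $u_0\equiv u_{\max}$, and run (3) on all edges of $\mathcal G$.

Outside a null set of states, the values $z_{i,2}$ are distinct. For the twin with the $n$th smallest value, the sum over $\Omega_{i,2}$ equals

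$$
(n-1-f)^+-(N-n-f)^+ .
$$

These numbers add up to zero, as the substitution $n\mapsto N+1-n$ shows. Only the leader's terms remain in $\sum_i g_{i,2}$. By (F1), every Filippov solution therefore satisfies

$$
\frac{d}{dt}\sum_{i\in\mathcal F}\eta_{i,2}\le(2f+1)c_2-Nu_{\max}<0
$$

almost everywhere. The estimation error diverges even though there is no attack.

**Example 2** (The times in (4) are sharp). Pin all $N\ge2$ followers and use no other edges, so that the twins are decoupled. Let $u_0\equiv-u_{\max}$, and give only twin $1$ an initial error, with $\eta_{1,2}(0)\ge0$. Then $\eta_{1,2}$ decreases at rate exactly $c_2-u_{\max}$ until $T_2$. After that, $|\eta_{1,1}|$ decreases at rate exactly $c_1$ until $T_1$.

In particular, if $\eta_{1,1}(0)=1$ and $\eta_{1,2}(0)=0$, the settling time is $1/c_1$. The bound in [1, Theorem 3] is at most $1/(Nc_1)$ for these data, so it is false.

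**Example 3** (The original controller need not converge exponentially). Let the leader rest at the origin and start all twins there. By Theorem 1 they stay there. For a Byzantine follower with state $x=(s,v)^T$, the controller [1, (41)–(45)] takes the form

$$
\begin{gathered}
\sigma=p_1s+p_2v,\qquad \theta=\frac{\sigma}{|\sigma|+\omega},\qquad \varrho=Kx-\theta\hat\kappa,\\
\dot{\hat\kappa}=\theta\sigma,\qquad \dot\iota=-d\sigma\varrho,\qquad u=G_0(\iota)\varrho .
\end{gathered}
$$

Here $p_1,p_2,K,d$ are constant, $p_2>0$, and $G_0$ is continuous. We allow either sign in $\omega=\pm e^{-\alpha_\omega t}$, $\alpha_\omega>0$, since [1] prints a minus sign while its estimates use a positive $\omega$.

Prescribe $s(t)=a(t+t_0)^{-2}$ and $v=\dot s$. Then

$$
\sigma(t)=a\,\frac{p_1(t+t_0)-2p_2}{(t+t_0)^3}.
$$

Choose $t_0>0$ so that the numerator has no zero for $t\ge0$. Then choose $a$ so large that $|\sigma|\ge2|\omega|$ for all $t\ge0$. Now $|\theta|\le2$ and $\sigma$ is integrable. Hence $\hat\kappa$, $\varrho$, $\iota$ and $u$ are bounded, in that order, for any initial adaptive states. The node attack

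$$
\psi=\dot v-\alpha_ss-\alpha_vv-mu
$$

is therefore bounded for any bounded $m$, including $m\equiv1$. It makes the prescribed trajectory a closed-loop solution. The output error is $a(t+t_0)^{-2}$, which contradicts the exponential convergence asserted in [1, Theorem 4].

## VI. Conclusion

On the acyclic TL of [1], the first twin with the largest error always moves toward the leader's state once the velocity errors have settled, and the same argument settles those errors first. This proves the estimation theorem under the original gain conditions and gives a sharp settling time. For Filippov solutions, the theorem does not extend to arbitrary strongly robust TL topologies. On the CPL, exponential output consensus holds under Assumption 3 with the controller (7). We have not determined whether the original controller always converges asymptotically when the actuator gain varies with time.
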